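# SPARE OUTPUTS IN KURTOSIS-BASED BLIND SOURCE SEPARATION: A SHARP THRESHOLD FOR LOSING A USER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the kurtosis criterion with a decorrelation penalty of weight $\beta$ when a receiver has more outputs ($n$) than users ($p$). The users are independent and identically distributed, the filters are complex, and the statistics are exact and noise-free. At the originally proposed weight $\beta=2$, five users and eight outputs already admit a local minimum in which one user supplies only $1/8$ of the power of each output. Our main result concerns $p\to\infty$ with $n/p^2\to\alpha>0$. If $\beta<4$, every local minimum recovers every user with vanishing interference. If $\beta>4$, the power share that can be guaranteed to each user at its best output, over all receivers with at least $n$ outputs, tends to exactly $\min(\alpha,1)$. For fixed $p$, $1<\beta<2$ and large $n$, all local minima are global and separate the users exactly.

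## 1. INTRODUCTION

A blind receiver seldom knows how many users are active, so it is natural to give it spare outputs. Papadias [7] proposed two separation criteria. The first maximizes the sum of the absolute output kurtoses under exact decorrelation, which is infeasible with spare outputs. The second replaces decorrelation by a penalty and makes sense for any number of outputs. He showed that neither has undesired local minima for two users and two outputs. We ask whether the second criterion still finds every user when there are spare outputs.

Later work on the first criterion includes the algorithm of [8]. Its real version is $\ell_4$ maximization over the orthogonal group [11], which has no spurious local maxima [2], [4]. Gu et al. [3] classified the stationary points of a related constant modulus cost. The penalty alone is the frame potential, whose local minima are all global [1]. It is used in overcomplete independent component analysis [5], and its minima include repeated orthonormal bases [6]. We know of no earlier analysis of the local minima of the combined criterion with $n>p$.

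We find two thresholds. The weight $\beta=2$ chosen in [7] is the largest for which the global minima separate exactly for every $n>p$. The weight $\beta=4$ determines how many outputs prevent a local minimum from losing a user. Below it, $\alpha p^2$ outputs suffice asymptotically for any $\alpha>0$. Above it, $(1+o(1))p^2$ outputs are necessary and sufficient. Sharp overparametrization thresholds are also known in semidefinite programming [10]. Our eigenvector perturbation in Lemma 1 is adapted from [1], and our dimension counts are in the spirit of the rank bounds of [9].

Section 2 gives the model and the conditions for exact recovery. Section 3 proves the guarantees for local minima. Section 4 constructs undesired minima, including those that make the guarantee sharp, and Section 5 concludes.

## 2. EXACT RECOVERY CONDITIONS

The $p\ge2$ users are independent, with a common zero-mean, unit-variance distribution of kurtosis $K_a\neq0$. The channel/beamformer cascade is $G=[g_1\cdots g_n]\in\mathbb C^{p\times n}$, with unit columns. User $l$ supplies the share $x_{lk}=|g_{lk}|^2$ of the power of output $k$. After division by $|K_a|$, the penalized criterion of [7] is

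$$F(G)=-\sum_{l,k}x_{lk}^2+\beta\sum_{j<k}|g_j^Hg_k|^2=c\|S\|^2-\sum_{l,k}x_{lk}^2-cn, \tag{1}$$

where $S=GG^H$, $c=\beta/2>0$, and $\|\cdot\|$ is the Frobenius norm. For a channel of rank $p$, local minima in the beamformer correspond to local minima in $G$. We measure recovery by

$$\pi(G)=\min_l\max_k x_{lk}.$$

Thus $\pi(G)=1$ means that every user appears at some output without interference. We call $G$ *pure* if each column has one nonzero entry. A pure $G$ is *balanced* if the numbers of outputs assigned to any two users differ by at most one.

Let $D_k=\mathrm{diag}(x_{1k},\dots,x_{pk})$. The stationary points satisfy

$$L_kg_k=0,\qquad L_k=cS-\lambda_kI-D_k,\qquad \lambda_k=c\,g_k^HSg_k-\textstyle\sum_lx_{lk}^2. \tag{2}$$

A matrix $X$ with columns $X_k$ is *tangent* if $\mathrm{Re}\,g_k^HX_k=0$ for all $k$. Put

$$B(X)=XG^H+GX^H,\qquad R(X)_{lk}=\mathrm{Re}(\bar g_{lk}X_{lk}),$$

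$$Q(X,X')=\mathrm{Re}\sum_kX_k^HL_kX'_k-2\langle R(X),R(X')\rangle,\qquad Q(X)=Q(X,X).$$

Normalizing the columns of $G+sX$ changes $F$ by $2s^2\mathcal H(X)+O(s^3)$. At a local minimum, therefore,

$$\mathcal H(X)=Q(X)+\tfrac c2\|B(X)\|^2\ge0. \tag{3}$$

Write $\varepsilon_{lk}=(L_k)_{ll}$ and $u_l=Se_l-S_{ll}e_l$. Then (2) gives

$$L_ke_l=\varepsilon_{lk}e_l+cu_l,\qquad \varepsilon_{lk}g_{lk}=-c\,u_l^Hg_k,\qquad \sum_k\varepsilon_{lk}x_{lk}=-c|u_l|^2. \tag{4}$$

We will use two further facts.

- **(P1)** At a stationary point, $M=\sum_kD_kg_kg_k^H=cS^2-\sum_k\lambda_kg_kg_k^H$ is Hermitian.
- **(P2)** At a local minimum, if $g_k$ is proportional to another column, then $L_k\succeq0$. Indeed, make the two columns equal and perturb them by $z$ and $-z$, with $z\perp g_k$. Then $B=0$, so (3) gives $z^HL_kz\ge0$.

**Theorem I:** *Let $n>p$. If $\beta\le2$, the global minima of (1) are exactly the balanced settings. If $\beta>2$ and $p$ does not divide $n$, no pure setting is a local minimum.*

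*Proof:* Let each output $k$ independently choose user $l$ with probability $x_{lk}$, and let $n_l$ count the outputs choosing $l$. With $S_{\rm off}$ the off-diagonal part of $S$,

$$F=c\|S_{\rm off}\|^2+c\,\mathbb E\sum_ln_l(n_l-1)-(1-c)\sum_{l,k}x_{lk}^2-cn .$$

For $c\le1$, balanced settings minimize every term. For $c<1$, equality in the third term forces purity.

For $c=1$, equality requires $S_{\rm off}=0$ and that every possible outcome be balanced. If a column involves two users $l,h$, then $S_{lh}=0$ forces a second column to involve both. Moving both choices from $l$ to $h$ changes $n_l-n_h$ by four, which is impossible between balanced outcomes.

Finally, let $c>1$, let $G$ be pure, and suppose $p\nmid n$. Some $h,l$ have $n_h\ge2$ and $n_h>n_l$. An output $k$ assigned to $h$ has $\varepsilon_{lk}=1-c(n_h-n_l)<0$, contradicting (P2). □

## 3. LOCAL MINIMA OF THE CRITERION

Fix $\beta>0$ and consider a sequence of local minima with

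$$\rho=n/p\to\infty,\qquad \liminf n/p^2\ge\alpha>0. \tag{5}$$

The number of users may be bounded or unbounded. Constants $C$ depend only on $\beta$ and $\alpha$, so that $p\le C\rho$. Estimates hold for late enough terms of the sequence, uniformly over rows and columns.

Set $y_{lk}=x_{lk}(1-x_{lk})$. When working in one row $l$ we often drop that index. We then choose the column phases so that $g_k=a_ke_l+b_k$, with $a_k\ge0$ and $b_k\perp e_l$.

**Lemma 1:** *The operator norms of $S-\rho I$ and of all $L_k$ are at most $C$.*

*Proof:* Let $s_\pm$ be the extreme eigenvalues of $S$, with unit eigenvectors $v_\pm$. Perturbing only column $k$, by $v_--(g_k^Hv_-)g_k$, gives $\lambda_k\le cs_-+c$ through (3). Also $\lambda_k\ge cs_--1$ by (2).

By Cauchy–Schwarz, $|v_+^HD_kg_k|^2\le\sum_l|(v_+)_l|^2x_{lk}$, and the sum of this over $k$ is at most $s_+$. Hence $|v_+^HMv_+|\le s_+$. Now (P1) gives $cs_+^2\le(cs_-+c)s_++s_+$, so $s_+-s_-\le1+1/c$. Since $\mathrm{tr}\,S=p\rho$, both claims follow. □

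We next show that the other outputs can cheaply cancel most of the term $\|B\|^2$ in (3). On Hermitian matrices define

$$T(Y)=\sum_k(g_k^HYg_k)\,g_kg_k^H .$$

This operator is positive semidefinite and has trace $n$. Let $\Pi$ be its spectral projection for the eigenvalues above $\rho/2$. Then $\Pi\preceq2T/\rho$ and $\mathrm{rank}\,\Pi\le2p$.

**Lemma 2:** *For every tangent $X$, with $B=B(X)$, there is a tangent $X'$ with $\|X'\|\le C\|B\|/\sqrt\rho$ such that*

$$0\le Q(X)+\tfrac c2\|\Pi B\|^2+C\|B\|^2/\rho+2Q(X,X'), \tag{6}$$

$$|Q(X,X')|\le\frac{\|B\|}{\rho}\Big\|\sum_kL_kX_kg_k^H\Big\|+\frac{C\|B\|}{\sqrt\rho}\|R(X)\|. \tag{7}$$

*Proof:* Let $Y=-(2\rho-2T)^{-1}(I-\Pi)B$, the inverse being taken on $\ker\Pi$. Then $\|Y\|\le\|B\|/\rho$. Put $X'_k=Yg_k-(g_k^HYg_k)g_k$. We have $\|X'\|\le\|YG\|\le C\|B\|/\sqrt\rho$, and

$$B(X')=YS+SY-2T(Y)=-(I-\Pi)B+O(\|B\|/\rho).$$

Applying (3) to $X+X'$ gives (6). The identity $L_kX'_k=L_kYg_k$ gives (7). □

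For an entry with $y_{lk}>0$, let $Z^{lk}$ be the tangent matrix whose only nonzero column is

$$Z^{lk}_k=\frac{e_l-a_kg_k}{a_k(1-x_{lk})}.$$

Let $\hat x_k$ be the probability vector of the shares of the users other than $l$ in output $k$, with a zero in position $l$. Direct calculation gives

$$\|Z^{lk}\|^2=\frac1{y_{lk}},\qquad \mathrm{diag}\,B(Z^{lk})=2(e_l-\hat x_k),\qquad Q(Z^{lk})=\frac{\varepsilon_{lk}x_{lk}}{y_{lk}^2}-2(1+|\hat x_k|^2). \tag{8}$$

Define the *exceptional set* $E_l=\{k:\varepsilon_{lk}x_{lk}<y_{lk}^2\}$. Its members have $0<x_{lk}<1$.

**Lemma 3:** *In every row, $|E_l|<16p$ and $\sum_{k:\varepsilon_k<0}|\varepsilon_k|/(1-x_k)\le C$.*

*Proof:* The two bounds use different perturbations.

- *Amplitudes.* Suppose $E_l$ contains $16p$ columns. On them take $X=\sum\phi_kZ^{lk}$ with real $\phi_k$, and put $\tau_k=\phi_k/(a_k(1-x_k))$. Impose

  $$\sum\tau_kg_k=\sum\tau_k\varepsilon_kg_k=\sum\tau_kx_kg_k=0,\qquad \Pi B=0 .$$

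  These are at most $8p$ real linear conditions. Under them, (4) gives $\sum L_kX_kg_k^H=0$, and $B=-2\sum\phi_kb_kb_k^H/|b_k|^2$.

  The form $\|\sum\phi_kb_kb_k^H/|b_k|^2\|^2$ has trace $16p$. Some admissible unit vector $\phi$ therefore has $\|B\|^2\le8$. For this vector, $r=\|R(X)\|\ge1$ and $Q(X)\le1-2r^2$. Lemma 2 gives $0\le1-2r^2+C/\rho+Cr/\sqrt\rho$, which fails for large $\rho$.

- *Phases.* On the columns with $\varepsilon_k<0$, take $X_k=i\tau_ke_l$ with real $\tau_k$. Put $w=\sum\tau_kb_k$ and $q=\sum|\varepsilon_k|\tau_k^2$. Then

  $$R(X)=0,\qquad Q(X)=-q,\qquad B=i(e_lw^H-we_l^H).$$

  By (3), $q\le c|w|^2$. These $b_k$ are therefore independent over $\mathbb R$, and $q$ is a quadratic form in $w$ on their real span. Their dual basis vectors have lengths at least $1/|b_k|$, so $\mathrm{tr}\,q\ge\sum|\varepsilon_k|/(1-x_k)$.

  On the subspace $\sum\tau_ka_k=0$, (4) gives $\|\sum L_kX_kg_k^H\|\le C\sqrt{\rho q}+C|w|$. Lemma 2 and $\Pi\preceq2T/\rho$ then give

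  $$q\le c\|\Pi B\|^2+\frac C\rho|w|^2\le\frac C\rho\Big(|w|^2+\sum_{k=1}^nx_k|b_k^Hw|^2\Big).$$

  The right side has real trace at most $(C/\rho)(p+S_{ll})\le C$. The subspace has codimension at most one, and the remaining direction contributes at most $c$. Hence $\mathrm{tr}\,q\le C$. □

Put $\Sigma_l=\sum_{k:\varepsilon_k<0}|\varepsilon_k|x_k$. Lemma 3 and (4) imply

$$\sum_{k\notin E_l}y_k^2\le\sum_{k\notin E_l}\varepsilon_kx_k\le\Sigma_l\le C. \tag{9}$$

They also give $c^2|G^Hu_l|^2=\sum\varepsilon_k^2x_k\le C\Sigma_l$. Using Lemma 1 and (4) once more,

$$|u_l|\le C/\sqrt\rho,\qquad |\varepsilon_{lk}|\sqrt{x_{lk}}\le C/\sqrt\rho. \tag{10}$$

**Lemma 4:** *Let $X^1,\dots,X^N$ be tangent and supported on disjoint sets of columns. Suppose that, for a fixed $K$, $\|B(X^i)\|\le K$ and $|Q(X^i,X')|\le K\|X'\|$ for all tangent $X'$. Then the form*

$$\phi\mapsto\sum_i\phi_i^2Q(X^i)+\frac c2\Big\|\Pi\sum_i\phi_iB(X^i)\Big\|^2 \tag{11}$$

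*has trace at least $-o(N)$ on every subspace of $\mathbb R^N$. If all $Q(X^i)\le-1/2$, then $N\le(1+o(1))\,\mathrm{rank}\,\Pi$.*

*Proof:* Apply (6) to $X=\sum\phi_iX^i$. Its last two terms are at most $C\rho^{-1/2}(K^2|\phi|^2+\|B(X)\|^2)$, a form with trace $o(N)$. For the last claim, use the subspace on which $\Pi B(X)=0$. □

For fixed $\theta>0$, call an entry *$\theta$-mixed* if $y_{lk}>\theta$. Let $N_l(\theta)$ count these entries in row $l$.

**Lemma 5:** *We have $\sum_{l,k}y_{lk}=o(n)$ and $N_l(\theta)\le(1+o(1))p$. If $\beta<4$, then $N_l(\theta)\le C+o(p)$.*

*Proof:* By (8) and (10), a $\theta$-mixed entry has $Q(Z^{lk})=-2(1+|\hat x_k|^2)+o(1)$. By Lemma 4, at most $3p$ columns contain such an entry. Each contains at most $1/\theta$ of them, so $\sum_lN_l(\theta)\le3p/\theta$.

Lemma 3 and (10) give $\Sigma_l\le C\theta+CN_l(\theta)/\sqrt\rho$. Since $\theta$ is arbitrary, $\sum_l\Sigma_l=o(p)$. By (9) and Cauchy–Schwarz,

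$$\sum_{l,k}y_{lk}\le\Big(np\sum_l\Sigma_l\Big)^{1/2}+16p^2\theta+3p/\theta .$$

Since $p^2\le Cn$ and $\theta$ is arbitrary, this proves the first claim.

Let $O$ be the projection that deletes the diagonal of a Hermitian matrix. Then

$$\|\Pi O\|^2\le\frac2\rho\,\mathrm{tr}(OTO)=\frac2\rho\sum_{l,k}y_{lk}=:\omega^2p,\qquad \omega\to0. \tag{12}$$

Thus $\mathrm{rank}\,\Pi\le p+\omega^2p$, and Lemma 4 proves the second claim.

Now let $c<2$. Use the $N=N_l(\theta)$ directions $Z^{lk}$ of the mixed entries in row $l$. At most $\omega p$ singular values of $\Pi O$ exceed $\sqrt\omega$. There is therefore a subspace of codimension at most $1+\omega p$ on which $\sum\phi_k=0$ and $\|\Pi OB\|\le\sqrt\omega\|B\|$. On it, (8) gives

$$\tfrac c2\|\Pi B\|^2\le2c\Big|\sum\phi_k\hat x_k\Big|^2+C\sqrt\omega\|B\|^2 .$$

Taking the trace of (11) on this subspace, and using $Q(Z^{lk})\ge-5$, yields

$$0\le\sum_k\big(-2+(2c-2)|\hat x_k|^2\big)+5(1+\omega p)+o(N).$$

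Each summand is at most $-\min(2,4-2c)<0$. This proves the last claim. □

Fix a small absolute constant $\eta>0$. Column $k$ belongs to *group $h$* if $x_{hk}\ge1-\eta$. By Lemma 5, all but $o(n)$ columns belong to a group.

**Lemma 6:** *After $O(p)$ columns are discarded, the columns in each group are mutually proportional.*

*Proof:* Take two nonproportional columns in group $h$. After a change of phase they are $\gamma(-t)$ and $\gamma(t)$, where

$$\gamma(s)=v\cos s+v'\sin s,$$

the vectors $v,v'$ are orthonormal, and $0<t<\pi/4$. Here $|v_h|=1-O(\sqrt\eta)$ and $|v'_h|=O(\sqrt\eta)$.

Keeping $S$ fixed, consider $f(s)=c\,\gamma^HS\gamma-\frac12\sum_l|\gamma_l|^4$. Its even part is $f_0+f_1\cos2s+f_2\cos4s$, where

$$16f_2=-\sum_l\Big[(|v_l|^2-|v_l'|^2)^2-4(\mathrm{Re}\,\bar v_lv'_l)^2\Big]\le-\tfrac12$$

for small $\eta$. By (2), $f'(\pm t)=0$, so $f_1=-4f_2\cos2t$.

Let $X$ perturb the two columns by $-\gamma'(-t)/\sin2t$ and $\gamma'(t)/\sin2t$. Then

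$$Q(X)=\frac{f''(t)+f''(-t)}{2\sin^22t}=16f_2\le-\tfrac12,\qquad B(X)=2(v'v'^H-vv^H).$$

To bound $Q(X,\cdot)$, let $W(s)$ be the expression $L_kg_k$ of (2), with $g_k$ replaced by $\gamma(s)$ and $S$ fixed. It vanishes at $\pm t$, and $|W''|\le C$ by Lemma 1. Hence $|W'(\pm t)|\le Ct$. On the corresponding column, $Q(\gamma',z)=\mathrm{Re}\,z^HW'$ for tangent $z$. It follows that $|Q(X,X')|\le C\|X'\|$.

By Lemma 4, there are at most $3p$ disjoint pairs of this kind. Discard a maximal family of them. □

Call a remaining column of a group *regular* if at least two remain in that group. All but $o(n)$ columns are regular, and regular columns satisfy (P2).

**Lemma 7:** *Suppose that along the sequence some user $l$ has $\max_kx_{lk}\le t$, for a fixed $t<1$. Then $\sum_{k\notin E_l}x_{lk}=o(\rho)$.*

*Proof:* Constants may now depend on $t$. Since $x_k\le y_k/(1-t)$, (9) gives

$$\sum_{k\notin E_l}x_k(x_k+\varepsilon_k)\le C, \tag{13}$$

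and every term is nonnegative.

Suppose $\sum_{k\notin E_l}x_k\ge2\delta\rho$ along a subsequence, with $\delta>0$. Cauchy–Schwarz gives $\delta^2\rho^2\le Cn$, so $p\to\infty$. Let $A$ consist of the regular columns outside $E_l$. Its complement has $o(n)$ elements. By (13) and Cauchy–Schwarz, $\sum_Ax_k\ge\delta\rho$.

By (13), some $k\in A$ has $x_k+\varepsilon_k=o(1)$, that is, $\lambda_k=cS_{ll}-o(1)$. Applying (P2) to this column gives

$$cS\succeq(cS_{ll}-o(1))I. \tag{14}$$

Choose a unit vector $w$ whose entries all have modulus $p^{-1/2}$. Let $w_h$ have the phase of the $h$-th entry of the regular columns in group $h$. These columns are equal when $a_k>0$, and otherwise the phase is immaterial. By (P1),

$$\sum_ka_k\,w^HD_kg_k=\sum_ka_k^3\,w^Hg_k. \tag{15}$$

We estimate the two sides.

- *Left side.* Always $|w^HD_kg_k|\le p^{-1/2}$. For $k\in A$ with $a_k>0$, its real part is at least $p^{-1/2}/2$. Hölder's inequality and (13) give $\sum_Aa_k\ge(\delta\rho)^{3/2}/C$. Cauchy–Schwarz gives $\sum_{k\notin A}a_k=o(\sqrt{n\rho})$. The real part of the left side is therefore at least $\delta'\rho$, for some fixed $\delta'>0$.

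- *Right side.* The entries that are not $\theta$-mixed have $x_k\le C\theta$. By Cauchy–Schwarz they contribute at most $C\theta\rho$.

  For a $\theta$-mixed entry, (10) and (14) give $cS-\lambda_kI\succeq(\theta/2)I$. Write $g_k=g'+g''$, where $g'$ contains the entries of squared modulus above a fixed $\zeta>0$. There are at most $1/\zeta$ such entries, so (10) gives $g''^HSg'=o(1)$. By (2),

  $$\tfrac\theta2|g''|^2\le g''^HD_kg_k+o(1)\le\zeta+o(1).$$

  Also $|w^Hg'|\le p^{-1/2}/\zeta$. Since $\zeta$ is arbitrary, $w^Hg_k=o(1)$, uniformly over the mixed entries. There are $O(p)$ of them, so they contribute $o(\rho)$.

For small $\theta$, these estimates contradict (15). □

Under the hypothesis of Lemma 7, split the power $S_{ll}=\rho+O(1)$ among the nonexceptional entries, the exceptional unmixed entries and the mixed entries. This gives

$$\rho\le o(\rho)+\frac{16p\theta}{1-t}+t\,N_l(\theta).$$

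Divide by $\rho$, apply Lemma 5, and let $\theta\to0$ after taking the limit. For every $\beta$ we obtain $t\ge\alpha$. For $\beta<4$ we obtain a contradiction. The same reasoning applies to any subsequence, so we have proved the main guarantee.

**Theorem II:** *Fix $\beta>0$. Every sequence of local minima of (1) satisfying (5) has*

$$\liminf\pi(G)\ge\min(\alpha,1).$$

*If $\beta<4$, then $\pi(G)\to1$.*

For a narrower range of weights, recovery becomes exact.

**Theorem III:** *Fix $p\ge2$ and $1<\beta<2$. For all sufficiently large $n$, every local minimum of (1) is balanced, and hence global.*

*Proof:* Take any sequence of local minima with $n\to\infty$. By (12), $\|\Pi O\|\to0$. For a $\theta$-mixed entry, (6), (8) and (10) would give $0\le-2(1-c)+o(1)$, which is impossible. Thus all columns approach coordinate vectors uniformly, up to phase.

Group $h$ has size $n_h=\rho+o(\rho)$. By Lemma 6, all but $O(1)$ of its columns are multiples of one unit vector $q_h$, chosen with $q_h(h)>0$. Put $\tau=\max_h|q_h-e_h|$, so that $\tau\to0$. For $l\ne h$, up to errors $O(\rho\tau^2)+o(1)$,

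$$S_{lh}=n_hq_h(l)+n_l\overline{q_l(h)},\qquad M_{lh}-\overline{M_{hl}}=n_l\overline{q_l(h)}-n_hq_h(l).$$

The first quantity tends to zero by (10), and the second vanishes by (P1). Hence $\rho\tau\to0$ and $S=\mathrm{diag}(n_h)+o(1)$.

For column $k$ in group $h$ and $l\neq h$, it follows that $\varepsilon_{lk}=1-c(n_h-n_l)+o(1)$. Since $c>1/2$, (P2) forces $n_h-n_l\le1$. Since $c<1$, the restriction of $L_k$ to $e_h^\perp$ is then positive definite. Together with $L_kg_k=0$, this gives $L_k\succeq0$ for every $k$.

The last identity in (4) now forces $\varepsilon_{lk}x_{lk}=0$ for all $l,k$. So $G$ is pure and balanced. □

## 4. EXAMPLES OF UNDESIRED MINIMA

We label the users $0,1,\dots,r$, with $r=p-1$. In both examples user $0$ is spread over many outputs and is recovered by none.

**Theorem IV:** *For $\beta=2$, $p\ge5$ and $n=2p-2$, the criterion (1) has a local minimum with $\pi(G)=1/n$.*

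*Proof:* Take the columns

$$g_{h,\pm}=\sqrt{1-t_h}\,e_h\pm\sqrt{t_h}\,e_0,\qquad h=1,\dots,r,\qquad t_h>0,\quad\sum_ht_h=\tfrac12 .$$

Then $S$ is diagonal, with $S_{00}=1$ and $S_{hh}=2(1-t_h)$. Equation (2) holds with $\lambda_{h,\pm}=1-t_h$. Allowing arbitrary phases for the columns and for rows $1,\dots,r$ gives a stationary manifold of dimension $4r-1$, on which $F$ is constant.

Consider the point $t_h=t=1/n$. Apart from a column phase, a tangent column has the form

$$\zeta_{h,\pm}\big(\sqrt{1-t}\,e_0\mp\sqrt t\,e_h\big)+\xi_{h,\pm},\qquad \xi_{h,\pm}\perp e_0,e_h .$$

Put $\sigma_h=\zeta_{h,+}+\zeta_{h,-}$ and $d_h=\mathrm{Re}(\zeta_{h,+}-\zeta_{h,-})$. Let $\xi^h$ be row $h$ of the matrix with columns $\xi_{j,\pm}$. Then

$$Q=(1-t)\sum_h\Big(|\xi^h|^2-2t(\mathrm{Re}\,\sigma_h)^2-2td_h^2\Big),$$

$$B_{hh}^2=4t(1-t)d_h^2,\qquad B_{00}^2=4t(1-t)\Big(\sum_hd_h\Big)^2,$$

$$B_{0h}=(1-2t)\,\mathrm{Re}\,\sigma_h+i\,\mathrm{Im}\,\sigma_h+\chi_h,\qquad |\chi_h|^2\le(1-2t)|\xi^h|^2 .$$

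The terms in $d_h^2$ cancel in (3). Minimizing over $\chi_h$ gives

$$\mathcal H\ge\tfrac12B_{00}^2+\frac{1-t}{2-3t}\sum_h\Big[(1-8t+10t^2)(\mathrm{Re}\,\sigma_h)^2+(\mathrm{Im}\,\sigma_h)^2\Big].$$

All coefficients are positive because $t\le1/8$. If $\mathcal H=0$, then $\sigma=0$ and $\sum d_h=0$, and hence also $\xi=0$. The kernel therefore has dimension at most $4r-1$, and equals the tangent space of the stationary manifold. The Hessian is positive definite transversally, so the point is a local minimum. □

The next example attains the bound of Theorem II.

**Theorem V:** *Fix $\beta>4$ and $0<\alpha<1$. For all large $p$, with $m=\lfloor\alpha r\rfloor$ and $n=(m+1)r$, there is a local minimum of (1), and these minima satisfy $\pi(G)\to\alpha$.*

*Proof:* Put $\nu=1/r$ and $\mu=m/r$. To each user $h\ge1$ assign one real column $f^h$ and $m$ copies of a real column $q^h$, with the following entries.

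| | row $0$ | row $h$ | other rows |
|---|---|---|---|
| $f^h$ | $f_0$ | $f_1$ | $\nu f_2$ |
| $q^h$ | $\nu q_0$ | $q_1$ | $\nu^2q_2$ |

*Stationarity.* For distinct $h,j\ge1$, introduce the unknowns

$$\Delta=c(S_{00}-S_{hh}),\quad U=cS_{0h}/\nu,\quad V=cS_{hj}/\nu^2,\quad \kappa_f=cS_{hh}-\lambda_f,\quad \kappa_q=cS_{hh}-\lambda_q .$$

The two norm constraints, the six distinct entries of (2), and the definitions of $\Delta,U,V$ form eleven equations in eleven unknowns. After scaling by powers of $\nu$, they are polynomial in the unknowns and in $\nu,\mu$. At $\nu=0$ they read

$$f_0^2=\mu,\qquad f_0^2+f_1^2=1,\qquad q_1^2=1,$$

$$(\kappa_f-f_1^2)f_1=0,\qquad(\kappa_q-q_1^2)q_1=0,\qquad(\Delta+\kappa_f-f_0^2)f_0=0,$$

$$\kappa_ff_2+Uf_0=0,\qquad(\Delta+\kappa_q)q_0+Uq_1=0,\qquad f_0(f_1+f_2)+\mu q_0q_1=0,$$

$$2f_1f_2+f_2^2+2\mu q_1q_2=0,\qquad \kappa_qq_2+Uq_0+Vq_1=0 .$$

At $\mu=\alpha$, the first two lines give

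$$f_0=\sqrt\alpha,\quad f_1=\sqrt{1-\alpha},\quad q_1=\kappa_q=1,\quad\kappa_f=1-\alpha,\quad\Delta=2\alpha-1 .$$

The third line is linear in $(f_2,q_0,U)$. It is nonsingular, since it reduces to $U\big(\frac\alpha{1-\alpha}+\frac12\big)=f_0f_1$. The last line determines $q_2$ and $V$. The Jacobian is thus block triangular and nonsingular. The implicit function theorem gives an exact stationary point for every large $r$, with $\pi(G)\to\alpha$.

*Minimality.* Since $F$ is invariant under row and column phases, we may restrict it to the settings in which entries $0$ and $h$ of $f^h$, and entry $h$ of each copy of $q^h$, are real. Let $X$ be tangent to this set.

Let $\xi$ collect the entries of $X$ outside the positions just listed. In column $f^h$, those two positions form

$$\phi_h\big(\sqrt{1-\alpha}\,e_0-\sqrt\alpha\,e_h\big)+o(|X_k|),\qquad\phi_h\in\mathbb R .$$

In a copy of $q^h$, tangency gives $X_{hk}=O(|X_k|/r)$.

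The off-diagonal part of $S$ tends to zero in operator norm. Up to $o(1)$, the matrices $L_k$ are therefore diagonal. For $f^h$ their entries are zero in positions $0,h$ and $1-\alpha$ elsewhere. For $q^h$ they are $2\alpha$ in position $0$, zero in position $h$, and $1$ elsewhere. With $\kappa=\min(2\alpha,1-\alpha)$, we get

$$Q(X)\ge\kappa\|\xi\|^2-4\alpha(1-\alpha)|\phi|^2-o(\|X\|^2).$$

Also, $B_{hh}=-2\sqrt{\alpha(1-\alpha)}\,\phi_h$ up to errors whose squares sum to $o(\|X\|^2)$. Indeed, the copies of $q^h$ contribute $O(\sqrt m/r)$ times the norm of their perturbation, and the columns assigned to other users have total power $O(1/r)$ in row $h$. Consequently

$$\mathcal H(X)\ge\kappa\|\xi\|^2+(\beta-4)\alpha(1-\alpha)|\phi|^2-o(\|X\|^2).$$

Since $\|X\|^2=(1+o(1))(\|\xi\|^2+|\phi|^2)$, this form is positive definite for large $r$. □

Let $\pi_\beta(p,n)$ be the infimum of $\pi(G)$ over all local minima of receivers with at least $n$ outputs. For $\alpha<1$, apply Theorem V with a parameter slightly larger than $\alpha$. Together with Theorem II, this gives the exact guarantee.

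**Corollary:** *If $p\to\infty$ and $n/p^2\to\alpha>0$, then*

$$\pi_\beta(p,n)\longrightarrow\begin{cases}1,&0<\beta<4,\\ \min(\alpha,1),&\beta>4.\end{cases}$$

## 5. CONCLUSIONS

With spare outputs, the penalized kurtosis criterion can lose a user, even at its original weight. Enough outputs restore recovery, but the number required changes abruptly at $\beta=4$. A stronger penalty stabilizes settings in which one user is shared among the outputs of all the others, and these settings persist up to $(1-o(1))p^2$ outputs.

We have not determined the limit at $\beta=4$, or the smallest sufficient number of outputs below that weight. It also remains open whether Theorem III holds for every $n>p$.
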